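# An Exact-Recovery Theorem for Multiple-Kernel Regression with Adaptive Centers, Widths, and Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-kernel regression with generalized total-variation (gTV) regularization admits solutions with at most as many kernels as samples. We study when it finds the kernels that generated the data. We consider a Bessel potential of order $s>\max(d,2)$ on $\mathbb R^d$, or another radial kernel with a similar spectral tail, composed with any compact set of invertible mixture matrices. Under one explicit normalization, we prove that gTV interpolation recovers the centers, widths, shapes, and signed coefficients of every finite expansion with distinct centers. The kernels may overlap to any extent. If the centers are at least $\Delta\le1$ apart, a sample spacing proportional to $\Delta$ near the centers suffices, and only a bounded number of samples per kernel is used. For finite families of such kernels, we give a necessary and sufficient condition for this recovery property. For $s>d+2$, evenly spread samples, and Gaussian noise, we prove an oracle inequality with leading constant one against all $\Delta$-separated expansions. Its remainder is optimal up to a logarithm.

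**Keywords:** Multiple-kernel regression, generalized total variation, exact recovery, dual certificate, Bessel potentials, oracle inequality.

## 1. Introduction

A classical model in supervised learning represents the target $f:\mathbb R^d\to\mathbb R$ as a sum of shifted, dilated, and sheared copies of one radial function (Poggio and Girosi, 1990). Fitting the parameters of this sum to data $(x_m,y_m)$, $m=1,\dots,M$, is a nonconvex problem. Building on Unser et al. (2017), Aziznejad and Unser (2018) proposed the convex formulation

$$
\min_{f=f_1+\dots+f_N}\ \sum_{m=1}^M E(f(x_m),y_m)+\lambda\sum_{n=1}^N\|\mathrm L_n\{f_n\}\|_{\mathcal M}.\tag{1}
$$

Here, $E$ is a loss, $\|\cdot\|_{\mathcal M}$ is the total-variation norm of measures, and $\mathrm L_n$ inverts the convolution with a kernel $k_n$. Their representer theorem provides a solution made of at most $M$ shifted kernels, whatever $N$ is. They argue that the penalty suppresses redundant kernels, so that large families can be used.

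A representer theorem does not say which kernels are selected. Suppose that the data come from a short expansion in the available kernels. Does gTV minimization return that expansion? The difficulty is that kernels with nearby parameters are almost collinear, and the penalty may prefer another combination of them.

### 1.1 Recovery Guarantees for Kernel Expansions

Exact recovery by total-variation minimization is usually established through a dual certificate (Candès and Fernandez-Granda, 2014; Duval and Peyré, 2015). For one known Gaussian or Ricker kernel, Bernstein and Fernandez-Granda (2019) proved that two suitably placed samples per center suffice if the centers are separated on the scale of the kernel width. For one known kernel, this separation can be avoided through positivity in dimension one (Schiebinger et al., 2018), or by using frequencies adapted to the distance between the centers (De Castro et al., 2021).

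With several kernels, Li and Chi (2019) obtained convex demixing for random point-spread functions. Chrétien and Tyagi (2020) separated kernels of different widths by applying a matrix-pencil method to samples of the Fourier tail. The closest results for continuous dictionaries are those of Poon et al. (2023) and Butucea et al. (2022), and those of Giard et al. (2025) for Gaussian mixtures with unknown diagonal covariances. They normalize the atoms in a Hilbert norm. They then require the active atoms to be well separated in a geometry determined by their correlations, which excludes strongly overlapping kernels of similar shape.

### 1.2 Toward Recovery of Overlapping Kernels

We show that no such requirement is needed for a class of kernels with heavy-tailed spectra, provided that they are normalized by the leading term of that tail. The class contains the Bessel potentials of order $s>\max(d,2)$. It does not contain the Gaussian. Our contributions are as follows.

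- **A sampling theorem (Theorem 5).** One fixed convex penalty recovers every finite expansion with distinct centers, over any compact continuum of widths and shapes. The distance between the centers is compared with the sample spacing, and it may be arbitrarily small relative to the kernel widths.
- **A characterization (Theorem 6).** A finite family of Bessel kernels of orders above $\max(d,2)$ has this recovery property if and only if the orders are equal and kernels of the same shape have the same leading spectral term. In particular, mixing orders always destroys the property. So does mixing widths at unit height, unit mass, or unit energy.
- **An oracle inequality (Theorem 8).** For $s>d+2$, evenly spread samples, and Gaussian noise, the convex estimator predicts as well as the best $\Delta$-separated expansion, up to a nearly minimax remainder. If the target is such an expansion, its parameters are estimated at the rate $M^{-1/2}$.

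Section 2 fixes the notations and Section 3 introduces the kernels. We prove exact recovery in Section 4, treat noisy data in Section 5, and give examples in Section 6. The certificates are constructed in Appendix A.

## 2. Preliminaries and Notations

We write $|\cdot|$ for Euclidean norms and $B(z,r)$ for closed balls. Points are *$\Delta$-separated* if their mutual distances are at least $\Delta$. The unit sphere $\mathbb S\subset\mathbb R^d$ carries the uniform probability measure $\mathrm d\xi$. The Fourier transform is $\hat f(\omega)=\int f(x)\mathrm e^{-\mathrm i\omega\cdot x}\,\mathrm dx$.

For a symmetric matrix $Q$, we set $Q[\omega]=\omega^TQ\omega$. The set of *shapes* is

$$
\mathcal P=\{Q\in\mathbb R^{d\times d}:\ Q\text{ symmetric positive-definite},\ \operatorname{tr}Q=d\}.
$$

It is an open convex subset of an affine space, within which all derivatives in $Q$ are taken. It is a single point if $d=1$.

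The letters $c,C$ denote positive constants that may change from line to line. They may depend on the kernel family. They never depend on the expansion to be recovered or on its number of terms.

## 3. Kernel Families and Their Normalization

**Definition 1** *A radial function $k\in C_0(\mathbb R^d)$ is a* regular profile *of order $s>\max(d,2)$ if $\hat k$ is smooth and positive on $\mathbb R^d$ and*

$$
\hat k(\omega)=|\omega|^{-s}F(|\omega|^{-\beta}),\qquad\omega\ne0,
$$

*for some $\beta>0$ and $F\in C^\infty([0,\infty))$ with $F(0)=1$, $F'(0)\neq0$, and $F''(0)\ne0$.*

Such kernels are admissible in the sense of Aziznejad and Unser (2018). The main example is the Bessel potential, or Matérn kernel, defined by $\hat G_s(\omega)=(1+|\omega|^2)^{-s/2}$. It has $\beta=2$ and $F(u)=(1+u)^{-s/2}$.

Since $k$ is radial, every kernel $k(Ax)$ with $A$ invertible is obtained from a matrix $A=t^{1/\beta}Q^{-1/2}$, where $Q\in\mathcal P$ and $t>0$. The parameter $t$ encodes the width. Given a smooth *weight* $w:\mathcal P\to(0,\infty)$, we set, for $\theta=(Q,t)$,

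$$
k_\theta(x)=\frac{t^{(d-s)/\beta}}{w(Q)\sqrt{\det Q}}\,k\big(t^{1/\beta}Q^{-1/2}x\big),\qquad
\hat k_\theta(\omega)=S_Q(\omega)\,F\big(t\,Q[\omega]^{-\beta/2}\big).\tag{2}
$$

Here, $S_Q(\omega)=w(Q)^{-1}Q[\omega]^{-s/2}$ is the *principal symbol*. The power of $t$ in (2) is the one that makes this symbol independent of the width. We shall use the scaling relation

$$
k_{Q,t}(\rho x)=\rho^{s-d}\,k_{Q,\rho^\beta t}(x),\qquad\rho>0.\tag{3}
$$

Fix a compact set $\Theta\subset\mathcal P\times(0,\infty)$ and let $\mathcal Q$ be its projection on $\mathcal P$. A finite signed measure $\mu$ on $\Theta\times\mathbb R^d$ defines the function

$$
f_\mu(x)=\int k_\theta(x-z)\,\mathrm d\mu(\theta,z).
$$

If $\Theta$ is finite, then $\|\mu\|_{\mathcal M}$ is exactly the penalty in (1).

**Definition 2** *The weight $w$ is* exposing *if there are $c>0$ and a bounded subset of $C^\infty(\mathbb S)$ that contains, for each $Q_0\in\mathcal Q$, a real even function $g$ such that $H(Q)=\int_{\mathbb S}gS_Q\,\mathrm d\xi$ satisfies*

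$$
H(Q_0)=1,\qquad|H(Q)|\le1-c|Q-Q_0|^2\quad\text{for all }Q\in\mathcal Q.
$$

**Proposition 3** *The canonical weight*

$$
w(Q)=\Big(\int_{\mathbb S}Q[\xi]^{-s}\,\mathrm d\xi\Big)^{1/2}\tag{4}
$$

*is exposing for every compact $\mathcal Q$. If $\mathcal Q$ is finite, then every weight is exposing.*

**Proof** With (4), the $S_Q$ are positive unit vectors of $L_2(\mathbb S)$. The choice $g=S_{Q_0}$ gives $0<H(Q)=1-\frac12\|S_Q-S_{Q_0}\|_{L_2}^2$. The map $Q\mapsto S_Q$ is injective because proportional elements of $\mathcal P$ are equal. Its derivative in a traceless direction $Y$ is

$$
-S_Q(\xi)\Big(\partial_Y\log w(Q)+\frac s2\,\frac{Y[\xi]}{Q[\xi]}\Big).\tag{5}
$$

This vanishes identically only if $Y$ is proportional to $Q$, which forces $Y=0$. The map is thus an injective immersion, and compactness gives $\|S_Q-S_{Q_0}\|_{L_2}\ge c|Q-Q_0|$ on $\mathcal Q$.

Now let $\mathcal Q$ be finite. The case of one shape is trivial. Otherwise, choose linearly independent $a,b\in\mathbb R^d$ such that the ratios $Q[a]/Q[b]$, $Q\in\mathcal Q$, are distinct. A generic pair will do because the forms are not proportional. The polynomial $u\mapsto Q[a+ub]$ has two conjugate zeros of modulus $(Q[a]/Q[b])^{1/2}$. The Taylor series at $u=0$ of the functions $S_Q(a+ub)$ therefore have distinct finite radii of convergence. Hence, the $S_Q$ are linearly independent, and by homogeneity they are so on $\mathbb S$. Some $g$ in their span then gives $H(Q_0)=1$ and $H=0$ on the rest of $\mathcal Q$. ∎

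## 4. Exact Recovery with gTV Regularization

We consider the expansion

$$
\mu_0=\sum_{j=1}^Ka_j\delta_{v_j},\qquad v_j=(\theta_j,z_j)=(Q_j,t_j,z_j),\quad a_j\in\mathbb R,\tag{6}
$$

and, for a finite sample set $X$, the problem

$$
\min_\mu\|\mu\|_{\mathcal M}\quad\text{s.t.}\quad f_\mu(x)=f_{\mu_0}(x),\quad x\in X.\tag{7}
$$

### 4.1 Dual Certificates

By (3), magnifying the input space moves the centers apart and sends all the parameters $t$ toward zero. We therefore work on $\Omega=\mathcal Q\times(0,\tau]\times\mathbb R^d$, with $\tau\le1$. The kernels grow without bound as $t\to0$, and the essential point is that our estimates are uniform in this limit.

For a finite measure or an integrable function $P$ on $\mathbb R^d$, we set

$$
\mathrm TP(\theta,z)=(k_\theta*P)(z),\qquad\text{so that}\qquad\int\mathrm TP\,\mathrm d\mu=\int f_\mu\,\mathrm dP.
$$

Given nodes $v_1,\dots,v_K$, let $D(v)=\min(1,\min_j|v-v_j|)$. For a function $G$ that is differentiable at the nodes, its family of *jets* is $\mathcal JG=(G(v_j),\nabla G(v_j))_j$. We measure a family $\mathbf b=(b_j)_j$ of jets by $|\mathbf b|_\infty=\max_j|b_j|$.

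Let $\|G\|_*$ be the smallest number that bounds $\sup_\Omega|G|$, $|\mathcal JG|_\infty$, and all the ratios

$$
\frac{|G(v)-G(v_j)-\nabla G(v_j)\cdot(v-v_j)|}{|v-v_j|^2},\qquad v\in\Omega,\quad0<|v-v_j|\le1.
$$

No continuity is required away from the nodes. We have that $\|G\|_*\le C\|G\|_{C^2}$, where the $C^2$ norm is taken on the convex hull of $\Omega$. Moreover,

$$
\mathcal JG=0\quad\Longrightarrow\quad|G|\le\|G\|_*\,D^2\ \text{ on }\Omega.\tag{8}
$$

**Proposition 4** *Let $k$ be a regular profile and $w$ an exposing weight. There are positive constants $\tau,R,h,c,C$ and disjoint balls $B(\zeta_1,h),\dots,B(\zeta_{n_0},h)$ in the interior of $B(0,R/2)$ with the following property. Take any nodes $v_1,\dots,v_K\in\Omega$ with $R$-separated centers and any points $x_{j,i}\in B(z_j+\zeta_i,h)$. Then, among the measures $P=\sum_{j,i}c_{j,i}\delta_{x_{j,i}}$:*

*(i) for every family $\mathbf b$ of jets, there is one with $\mathcal J\mathrm TP=\mathbf b$, $\|\mathrm TP\|_*\le C|\mathbf b|_\infty$, and $|c_{j,i}|\le C|\mathbf b|_\infty$;*

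*(ii) for all signs $\varsigma_j\in\{-1,1\}$, there is one with $|c_{j,i}|\le C$ such that $\eta=\mathrm TP$ satisfies*

$$
\eta(v_j)=\varsigma_j,\qquad|\eta|\le1-cD^2\ \text{ on }\Omega.
$$

The proof is given in Appendix A. Increasing $R$ preserves the proposition. We therefore assume that $R\ge3$ and that $R^{-\beta}t\le\tau$ for all $(Q,t)\in\Theta$, and we set $\gamma=h/R$.

### 4.2 The Sampling Theorem

**Theorem 5 (Exact recovery)** *Let $k$ be a regular profile, $\Theta$ a compact parameter set, and $w$ an exposing weight, for instance (4). There are $\gamma>0$ and $n_0\in\mathbb N$, depending only on $(k,\Theta,w)$, such that the following holds.*

*Let $\mu_0$ be any expansion (6) with $\theta_j\in\Theta$ and $\Delta$-separated centers, where $0<\Delta\le1$. Assume that every point of $\bigcup_jB(z_j,\Delta/2)$ is within distance $\gamma\Delta$ of $X$. Then $\mu_0$ is the unique solution of (7). The same conclusion holds for some subset of $X$ with at most $n_0K$ points.*

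**Proof** Set $\rho=\Delta/R$ and apply the change of variables

$$
x\mapsto x/\rho,\qquad(Q,t,z)\mapsto(Q,\rho^\beta t,z/\rho).\tag{9}
$$

It preserves $\|\mu\|_{\mathcal M}$ and, by (3), multiplies all sample values by $\rho^{d-s}$. It maps $\Theta\times\mathbb R^d$ into $\Omega$ and makes the centers $R$-separated. Each ball $B(z_j+\zeta_i,h)$ now contains a sample $x_{j,i}$. We use only these $n_0K$ samples.

Take $\eta$ from Proposition 4(ii), with $\varsigma_ja_j=|a_j|$. Every feasible $\mu$ satisfies

$$
\|\mu_0\|_{\mathcal M}=\int\eta\,\mathrm d\mu_0=\int\eta\,\mathrm d\mu\le\|\mu\|_{\mathcal M}-c\int D^2\,\mathrm d|\mu|.
$$

Thus, $\mu_0$ is a solution, and every solution is supported on the nodes. By Proposition 4(i), some $\mathrm TP$ equals one at $v_j$ and zero at the other nodes. Integrating it against a solution $\mu$ gives $\mu(\{v_j\})=a_j$. ∎

The sample set need not be adapted to the target. Any $\gamma\Delta$-dense subset of a region recovers all the $\Delta$-separated expansions whose centers lie at least $\Delta/2$ inside it. The count $n_0K$ is optimal up to the constant, since uniqueness requires the sampled active kernels to be linearly independent. Finally, the constants for $\Theta$ are valid for all its finite subsets. With the weight (4), one may thus place any number of kernels in a fixed parameter range at no cost in samples.

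### 4.3 Characterization for Finite Families

We now return to the setting of (1), with arbitrary orders and normalizations. Fix one regular profile for each order under consideration, for example $G_s$. Let $k_1,\dots,k_N$ be pairwise nonproportional kernels, each a positive multiple of one of these profiles composed with an invertible matrix. As $|\omega|\to\infty$,

$$
\hat k_n(\omega)\sim w_n^{-1}Q_n[\omega]^{-s_n/2}
$$

for a unique order $s_n>\max(d,2)$, shape $Q_n\in\mathcal P$, and number $w_n>0$.

**Theorem 6 (Families with exact recovery)** *The following statements are equivalent.*

*(a) Every finite expansion in $k_1,\dots,k_N$ with distinct centers is the unique solution of (7) for some finite set $X$.*

*(b) The orders $s_n$ are all equal, and $w_n=w_{n'}$ whenever $Q_n=Q_{n'}$.*

*If (b) holds, then so does the conclusion of Theorem 5. If it fails, there is an $n$ such that, for all small $z\neq0$, the two-term expansion $k_n-k_n(\cdot-z)$ is not a solution of (7) for any $X$.*

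**Proof** Under (b), there is a smooth positive $w$ with $w(Q_n)=w_n$, and the kernels have the form (2). This weight is exposing by Proposition 3, so Theorem 5 applies.

If (b) fails, there are $n,n'$ such that either $s_{n'}<s_n$, or $(s_{n'},Q_{n'})=(s_n,Q_n)$ and $w_{n'}<w_n$. Set $\vartheta=0$ in the first case and $\vartheta=w_{n'}/w_n<1$ in the second. By Definition 1, the function $\hat g=\hat k_n/\hat k_{n'}-\vartheta$ is smooth and satisfies

$$
|\partial^\nu\hat g(\omega)|\le C_\nu(1+|\omega|)^{-\varepsilon-|\nu|}
$$

for some $\varepsilon>0$ and all multi-indices $\nu$. In a smooth dyadic decomposition of $\hat g$, the piece at frequency $2^l$, $l\ge0$, has an inverse Fourier transform of $L_1$ norm $O(2^{-\varepsilon l})$. Hence, $g\in L_1(\mathbb R^d)$. On all of $\mathbb R^d$, we have that

$$
k_n-k_n(\cdot-z)=k_{n'}*\big(\vartheta(\delta_0-\delta_z)+g-g(\cdot-z)\big).
$$

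The representation on the left costs $2$. The one on the right costs at most $2\vartheta+\|g-g(\cdot-z)\|_{L_1}$, which is less than $2$ for small $z$. ∎

**Remark 7** *The assumption of distinct centers cannot be dropped from Theorem 5. The same argument gives $k_{Q,t}-k_{Q,t'}=k_{Q,t}*g$, where $\|g\|_{L_1}\to0$ as $t'\to t$.*

## 5. Multiple-Kernel Regression with Noisy Data

Let $y_m=f(x_m)+\epsilon_m$, where $x_m\in[0,1]^d$, the function $f$ is arbitrary, and the $\epsilon_m$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. We consider

$$
\hat\mu\in\arg\min_\mu\ \sum_{m=1}^M|f_\mu(x_m)-y_m|^2+\lambda\|\mu\|_{\mathcal M}.\tag{10}
$$

Solutions exist by weak\*-compactness. We write $\|f\|_M^2=\frac1M\sum_mf(x_m)^2$. Let $\mathcal F_\Delta$ be the set of expansions (6) with $\theta_j\in\Theta$ and $\Delta$-separated centers in $[\Delta,1-\Delta]^d$. Their coefficients are unrestricted.

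**Theorem 8 (Oracle inequality)** *Let $(k,\Theta,w)$ and $\gamma$ be as in Theorem 5, with $s>d+2$. Let $0<\Delta\le1/4$ and $0<\delta<1$, and set $\mathcal L=\log\frac2{\delta\Delta}$. Assume that every ball of radius $\gamma\Delta$ centered in $[0,1]^d$ contains between $m_0$ and $B_0m_0$ samples, for some integer $m_0\ge1$.*

*There are $\Gamma_0$ and $C$, depending only on $(k,\Theta,w,B_0)$, such that the following holds for*

$$
\lambda=\Gamma\sigma\Delta^{s-d/2}\sqrt{M\mathcal L},\qquad\Gamma\ge\Gamma_0.
$$

*With probability at least $1-\delta$, every solution of (10) satisfies*

$$
\|f_{\hat\mu}-f\|_M^2\le\inf_{\mu_0\in\mathcal F_\Delta}\|f_{\mu_0}-f\|_M^2+C\Gamma^2\frac{\sigma^2\mathcal L}{M\Delta^d}.\tag{11}
$$

*If $f=f_{\mu_0}$ with $\mu_0\in\mathcal F_\Delta$, then on the same event, with $N_j=\Theta\times B(z_j,\Delta/3)$,*

$$
\int D^2\,\mathrm d|\hat\mu|+\sum_j|\hat\mu(N_j)-a_j|+\sum_j\Big|\int_{N_j}(v-v_j)\,\mathrm d\hat\mu\Big|\le C_\Delta\Gamma\sigma\sqrt{\frac{\mathcal L}M},\tag{12}
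$$

*where $C_\Delta$ also depends on $\Delta$.*

**Proof** Packing and covering show that $M$ is comparable to $m_0\Delta^{-d}$ and that $K\le C\Delta^{-d}$ on $\mathcal F_\Delta$. We apply (9), multiply $f$, the data, and $\sigma$ by $\rho^{d-s}$, and multiply $\lambda$ by $\rho^{2(d-s)}$. This gives an equivalent problem in which $\lambda$ is comparable to $\Gamma\sigma\sqrt{m_0\mathcal L}$. We identify a vector $\mathbf c\in\mathbb R^M$ with the measure $\sum_mc_m\delta_{x_m}$.

*The noise.* Partition $\mathbb R^d$ into unit cubes. At most $C\Delta^{-d}$ of them contain samples, and each contains at most $Cm_0$. Fix an even integer $q\ge s+2\beta+1$. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the samples of piecewise polynomials of degree less than $q$ on these cubes. Set $\mathbf e=\boldsymbol\epsilon-\Pi\boldsymbol\epsilon$. We prove in Appendix B that, with probability at least $1-\delta$,

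$$
|\Pi\boldsymbol\epsilon|^2\le C\sigma^2\Delta^{-d}\mathcal L,\qquad\|\mathrm T\mathbf e\|_{C^2}\le C\sigma\sqrt{m_0\mathcal L}.\tag{13}
$$

We work on this event, which does not depend on $\mu_0$.

*The certificates.* Fix $\mu_0\in\mathcal F_\Delta$, and set

$$
\mathbf r=(f_{\hat\mu}(x_m)-f_{\mu_0}(x_m))_m,\qquad\mathcal D=\int D^2\,\mathrm d|\hat\mu|.
$$

We apply Proposition 4 to $m_0$ disjoint selections of samples and average the results. The conclusions on $\mathrm TP$ are preserved. The coefficient vector now has Euclidean norm at most $C|\mathbf b|_\infty\sqrt{K/m_0}$ in (i), and at most $C\sqrt{K/m_0}$ in (ii). Part (ii) gives

$$
\|\hat\mu\|_{\mathcal M}-\|\mu_0\|_{\mathcal M}\ge c\,\mathcal D-C\sqrt{K/m_0}\,|\mathbf r|.\tag{14}
$$

For any $G$ with $\|G\|_*<\infty$, part (i) provides $\mathbf c$ with $\mathcal J\mathrm T\mathbf c=\mathcal JG$. Applying (8) to $G-\mathrm T\mathbf c$, we obtain

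$$
\Big|\int G\,\mathrm d(\hat\mu-\mu_0)\Big|\le C\|G\|_*\big(\mathcal D+\sqrt{K/m_0}\,|\mathbf r|\big).\tag{15}
$$

*Conclusion.* As in Koltchinskii et al. (2011), we use the first-order optimality of $\hat\mu$ along the segment toward $\mu_0$. It yields

$$
M\|f_{\hat\mu}-f\|_M^2+|\mathbf r|^2\le M\|f_{\mu_0}-f\|_M^2+2\boldsymbol\epsilon\cdot\mathbf r-\lambda\big(\|\hat\mu\|_{\mathcal M}-\|\mu_0\|_{\mathcal M}\big).
$$

By (13), and (15) with $G=\mathrm T\mathbf e$,

$$
|\boldsymbol\epsilon\cdot\mathbf r|\le C\sigma\sqrt{m_0\mathcal L}\,\mathcal D+C\sigma\sqrt{\Delta^{-d}\mathcal L}\,|\mathbf r|.
$$

For $\Gamma_0\ge1$ large, the first term is absorbed by the term $c\lambda\mathcal D$ that comes from (14). Young's inequality then gives

$$
M\|f_{\hat\mu}-f\|_M^2+\tfrac12|\mathbf r|^2+c\lambda\mathcal D\le M\|f_{\mu_0}-f\|_M^2+C\Gamma^2\sigma^2\Delta^{-d}\mathcal L.
$$

This proves (11), which is invariant under the rescaling.

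If $f=f_{\mu_0}$, the last inequality bounds both $\mathcal D$ and $|\mathbf r|/\sqrt{m_0}$ by $C_\Delta\Gamma\sigma\sqrt{\mathcal L/M}$. We apply (15) to the indicator of the rescaled $N_j$ and to its products with the coordinates of $v-v_j$. All these functions satisfy $\|G\|_*\le C$. Undoing (9) changes the estimates only by factors that depend on $\Delta$, which proves (12). ∎

For $a_j\neq0$, (12) shows that the mass and the barycenter of $\hat\mu$ on $N_j$ estimate $a_j$ and $(Q_j,t_j,z_j)$ at the parametric rate. We do not claim that $\hat\mu$ has exactly $K$ atoms in the noisy case.

The remainder in (11) is optimal up to the logarithm. Indeed, fix $K\ge c\Delta^{-d}$ admissible nodes. Their sampled kernels are linearly independent by Proposition 4(i). Thus, $\mathcal F_\Delta$ contains a Gaussian linear model of dimension $K$, whose minimax risk is $\sigma^2K/M$.

## 6. Examples of Regular Profiles

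The Bessel potentials with $s>\max(d,2)$ are regular. For $d\ge2$, this includes all the bounded ones. Aziznejad and Unser (2018) suggest combining several values of $s$. By Theorem 6, no weighting of such a family recovers all two-term expansions.

Combining widths does work, with one particular normalization. For the isotropic kernels $c_nG_s(x/r_n)$, condition (b) reads

$$
c_n\propto r_n^{\,s-d}.
$$

Unit height, unit mass, and unit energy correspond to the exponents $0$, $-d$, and $-d/2$, so all three fail. The quantity that must be held fixed is the one known in spatial statistics as the microergodic parameter of the Matérn family (Zhang, 2004).

A second family is given by the exponential-power kernels.

**Proposition 9** *Let $\alpha\in(0,2)\setminus\{2/3,1,4/3\}$, with $\alpha>1$ if $d=1$. Then a positive multiple of $k(x)=\exp(-|x|^\alpha)$ is a regular profile with $s=d+\alpha$ and $\beta=\alpha$.*

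**Proof** The function $\hat k$ is smooth because $k$ decays rapidly. It is positive because $k$ is a positive mixture of Gaussians. For $u\ge0$, set

$$
\Psi_u(x)=|x|^\alpha\int_0^1\mathrm e^{-ub|x|^\alpha}\,\mathrm db,
$$

which equals $(1-\mathrm e^{-u|x|^\alpha})/u$ for $u>0$. For $|\xi|=1$ and $u>0$, we have that

$$
F(u)=u^{-s/\alpha}\hat k(u^{-1/\alpha}\xi)=-\hat\Psi_u(\xi).
$$

The bounds $|\partial_x^\nu\partial_u^i\Psi_u(x)|\le C_{\nu,i}|x|^{(i+1)\alpha-|\nu|}$ hold uniformly in $u\ge0$. We split $\Psi_u$ with a cutoff around the origin and integrate by parts repeatedly in the outer part. This shows that $F\in C^\infty([0,\infty))$, and that $F^{(i)}(0)$ is $(-1)^{i+1}/(i+1)$ times the Fourier transform of $|x|^{(i+1)\alpha}$ at $\xi$.

On the unit sphere, the Fourier transform of $|x|^a$, $a>0$, equals $2^{a+d}\pi^{d/2}\Gamma(\frac{a+d}2)/\Gamma(-\frac a2)$. It is negative for $a<2$ and vanishes only for even integers $a$. Hence, $F(0)>0$ and $F'(0)F''(0)\ne0$. ∎

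Theorems 5 and 6 therefore cover the univariate kernels with $\alpha=1.99$ and several widths that appear in the experiments of Aziznejad and Unser (2021). The recovery property does not pass to the limit $\alpha=2$. A wide Gaussian is the convolution of a narrow one with an integrable function, so the obstruction in the proof of Theorem 6 applies. Our results do not cover the separable kernels $\prod_i\exp(-|x_i|^\alpha)$ for $d\ge2$.

## 7. Conclusion

For regular profiles, a suitably normalized gTV penalty identifies the centers, widths, and shapes of any finite expansion with distinct centers, once the samples resolve those centers. For finite families, we have determined exactly which orders and normalizations have this property. Our constants depend on the dimension and on the parameter range, and we have not made them explicit. Finding their true size, and treating separable kernels, remain open.

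## Appendix A. Proof of Proposition 4

We first build a band-limited certificate for one kernel in the limit $t=0$. We then replace it by a combination of point samples and correct the resulting errors at the nodes.

### A.1 Kernel Estimates

Let $Q$ range over the convex hull of $\mathcal Q$ and let $0<t\le1$. The symbol $\partial_\theta$ stands for any derivative in $\theta$ of order zero, one, or two. Fix an even integer $q\ge s+2\beta+1$.

Since $F(u)=u^{-s/\beta}\hat k(u^{-1/\beta}\xi)$ for $|\xi|=1$, we have that $|F^{(i)}(u)|\le C_i(1+u)^{-s/\beta-i}$. Differentiating (2) gives

$$
|\partial_\omega^\nu\partial_\theta\hat k_\theta(\omega)|\le C_\nu|\omega|^{-s-|\nu|}\max(1,|\omega|^{-2\beta}).\tag{16}
$$

Use a smooth radial dyadic partition of unity to write $k_\theta=\sum_{l\in\mathbb Z}k_{\theta,l}$, where $\hat k_{\theta,l}$ is supported in $2^{l-1}\le|\omega|\le2^{l+1}$. The series converges uniformly for each $\theta$. By (16) and integration by parts, for every $N'$,

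$$
|\partial_x^\nu\partial_\theta k_{\theta,l}(x)|\le C_{\nu,N'}\,2^{l(d-s+|\nu|)}\max(1,2^{-2\beta l})\,(1+2^l|x|)^{-N'}.\tag{17}
$$

Set $k_\theta^\flat=\sum_{l\le0}k_{\theta,l}$ and $k_\theta^\sharp=\sum_{l>0}k_{\theta,l}$. Summing (17), we obtain

$$
\begin{aligned}
|\partial_x^\nu\partial_\theta k^\flat_\theta(x)|&\le C_\nu(1+|x|)^{-d-1}&&\text{if }|\nu|\ge q,\\
|\partial_x^\nu\partial_\theta k^\sharp_\theta(x)|&\le C_\nu(1+|x|)^{-d-1}&&\text{if }\nu=0\text{ or }|x|\ge1.
\end{aligned}\tag{18}
$$

### A.2 Band-Limited Certificates

Let $\mathcal S_0$ be the space of real Schwartz functions whose Fourier transform has compact support in $\mathbb R^d\setminus\{0\}$. We call a family in $\mathcal S_0$ *bounded* if the Fourier transforms are bounded in $C^\infty$ and supported in one such compact set.

Extend $F$ smoothly to $\mathbb R$. For $p\in\mathcal S_0$, the Fourier expression in (2) then defines $\mathrm Tp(Q,t,z)$ for all real $t$. On a bounded family, each derivative of $\mathrm Tp$ is $O((1+|z|)^{-d-1})$, uniformly in $Q$ and $|t|\le1$.

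**Lemma 10** *There are $c,\tau_0>0$ and a bounded family $(p_{Q_0})_{Q_0\in\mathcal Q}$ in $\mathcal S_0$ such that $U=\mathrm Tp_{Q_0}$ satisfies $U(Q_0,0,0)=1$ and*

$$
|U(Q,t,z)|\le1-c\min\big(1,|Q-Q_0|^2+t^2+|z|^2\big)
$$

*for all $Q\in\mathcal Q$, $|t|\le\tau_0$, and $z\in\mathbb R^d$.*

**Proof** All the constants below are independent of $Q_0$. For real even $g\in C^\infty(\mathbb S)$ and real $\chi\in C_c^\infty(0,\infty)$, define $p[g,\chi]\in\mathcal S_0$ by $\hat p(\varrho\xi)=C_d\,\varrho^{s-d+1}\chi(\varrho)g(\xi)$. We choose the constant $C_d$ so that

$$
\mathrm Tp[g,\chi](Q,t,z)=\int_{\mathbb S}g(\xi)S_Q(\xi)\int_0^\infty\chi(\varrho)\,F\big(t\varrho^{-\beta}Q[\xi]^{-\beta/2}\big)\cos(\varrho\,\xi\cdot z)\,\mathrm d\varrho\,\mathrm d\xi.\tag{19}
$$

We write $\chi_b=b^{-1}\chi(\cdot/b)$.

**Selection of the shape and the center.** We average over many scales, in the spirit of the uniform-norm counterexamples of de Leeuw and Mirkil (1964). Fix $\chi\ge0$ with $\int\chi=1$, and let $\phi(r)=\int\chi(\varrho)\cos(\varrho r)\,\mathrm d\varrho$. This is an even Schwartz function with $\phi(0)=1$ and $|\phi(r)|\le1-c\min(1,r^2)$. The average $\phi_J(r)=J^{-1}\sum_{i=1}^J\phi(2^ir)$ satisfies

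$$
|\phi_J|\le1,\qquad|r\phi_J'(r)|\le C/J,\qquad|1-\phi_J(r)|\le C4^Jr^2.
$$

The second bound implies that $|\phi_J(\xi\cdot z)-\phi_J(|z|)|\le CJ^{-1}\log(|z|/|\xi\cdot z|)$. The logarithm is integrable on $\mathbb S$. Together with the third bound, and with $b^2=J4^J$, this gives

$$
\int_{\mathbb S}|\phi_J(\xi\cdot z)-\phi_J(|z|)|\,\mathrm d\xi\le\frac CJ\min(1,b^2|z|^2).\tag{20}
$$

Take $g$ and $H$ from Definition 2, and put $H_1(Q)=\int_{\mathbb S}S_Q\,\mathrm d\xi$. For $0<\varepsilon<1$, set

$$
U_0=\mathrm T\Big(p\Big[g-\varepsilon,\ \frac1J\sum_{i=1}^J\chi_{2^i}\Big]+\varepsilon\,p[1,\chi_b]\Big).
$$

By (19),

$$
U_0(Q,0,z)=\int_{\mathbb S}(g-\varepsilon)S_Q\,\phi_J(\xi\cdot z)\,\mathrm d\xi+\varepsilon\int_{\mathbb S}S_Q\,\phi(b\,\xi\cdot z)\,\mathrm d\xi.
$$

In particular, $U_0(Q_0,0,0)=1$. We apply (20) to the first integral. For the second, we use the bound on $|\phi|$ and the inequality $S_Q\ge c$ on $\mathbb S$. The result is

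$$
|U_0(Q,0,z)|\le|H-\varepsilon H_1|+\varepsilon H_1-\Big(c\varepsilon-\frac CJ\Big)\min(1,b^2|z|^2).
$$

The first two terms add up to $\max(H,2\varepsilon H_1-H)$. Since $H$ is uniformly Lipschitz, it is positive within a fixed distance of $Q_0$. Definition 2 then gives $-H\le1-c'$ on all of $\mathcal Q$, for some $c'>0$. We fix $\varepsilon$ such that $2\varepsilon H_1\le c'/2$, and then $J$ such that $C/J\le c\varepsilon/2$. With $D_0^2=\min(1,|Q-Q_0|^2+|z|^2)$, we obtain

$$
|U_0(Q,0,z)|\le1-2c_1D_0^2
$$

for some $c_1>0$.

**Selection of the width.** We add a low-frequency term with small amplitude and large curvature in $t$. For $V=\mathrm Tp[1,\psi]$, formula (19) gives

$$
\partial_t^iV(Q,0,0)=F^{(i)}(0)\int_{\mathbb S}S_Q(\xi)Q[\xi]^{-i\beta/2}\,\mathrm d\xi\int_0^\infty\psi(\varrho)\varrho^{-i\beta}\,\mathrm d\varrho.
$$

For $i=0,1,2$, the first two factors are nonzero, and the functions $\varrho^{-i\beta}$ are linearly independent. We can therefore choose $\psi$, in a bounded subset of a fixed three-dimensional subspace of $C_c^\infty(0,\infty)$, such that

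$$
V(\cdot,0,0)\equiv0,\qquad\partial_tV(Q_0,0,0)=-\partial_tU_0(Q_0,0,0),\qquad\partial_t^2V(Q_0,0,0)=-1.
$$

Since $V$ is even in $z$, we have that $|V(Q,0,z)|\le C\min(1,|z|^2)$. For $0<\kappa<1$, define

$$
U(Q,t,z)=U_0(Q,t,z)+\kappa V(Q,t/\kappa,\kappa^{1/\beta}z).
$$

The added term equals $\kappa\,\mathrm Tp[1,\psi_{\kappa^{1/\beta}}]$. At $t=0$, it is bounded by $C\kappa D_0^2$. The function $\partial_tU(Q,0,z)$ vanishes at $(Q,z)=(Q_0,0)$, and it is bounded and Lipschitz uniformly in $\kappa$. Hence,

$$
|\partial_tU(Q,0,z)|\le C_1D_0,\qquad\partial_t^2U(Q_0,0,0)\le C-1/\kappa,
$$

with $C_1$ and $C$ independent of $\kappa$. Fix $\kappa$ so small that $|U(Q,0,z)|\le1-c_1D_0^2$ and $\partial_t^2U(Q_0,0,0)\le-C_1^2/c_1-2$. This defines a bounded family $(p_{Q_0})$.

By the uniform bounds on the derivatives of $U$, there is an $r_0\in(0,1)$ such that $U>0$ and $\partial_t^2U\le-C_1^2/c_1-1$ whenever $D_0\le r_0$ and $|t|\le r_0$. In that region, Taylor's formula in $t$ gives

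$$
0<U\le1-c_1D_0^2+C_1D_0|t|-\frac12\Big(\frac{C_1^2}{c_1}+1\Big)t^2\le1-\frac{c_1}2D_0^2-\frac{t^2}2.
$$

For $D_0\ge r_0$, we have that $|U|\le1-c_1r_0^2+C|t|$. A small enough $\tau_0\le r_0$ completes the proof. ∎

**Lemma 11** *For each $Q_0\in\mathcal Q$, the map $p\mapsto(\mathrm Tp,\nabla\mathrm Tp)(Q_0,0,0)$ on $\mathcal S_0$ has a linear right inverse. These inverses map the unit ball into one bounded family.*

**Proof** By (2) and (5), the components of the map are the integrals of $(2\pi)^{-d}\hat p$ against the products of $S_{Q_0}$ with

$$
1,\qquad-\partial_Y\log w(Q_0)-\frac s2\frac{Y[\omega]}{Q_0[\omega]},\qquad F'(0)Q_0[\omega]^{-\beta/2},\qquad\mathrm i\omega_1,\dots,\mathrm i\omega_d.
$$

Here, $Y$ runs through a basis of the traceless symmetric matrices. These products are linearly independent on every annulus around the origin. Indeed, parity isolates the last group, and homogeneity isolates the third function. An identity $aQ_0+Y=0$ with $\operatorname{tr}Y=0$ forces $a=0$ and $Y=0$.

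Take for $\hat p$ a real linear combination of the complex conjugates of these products, multiplied by a fixed nonnegative radial cutoff supported in an annulus. Then $p$ is real. The associated Gram matrix is real, positive-definite, and continuous in $Q_0$. Inverting it proves the lemma. ∎

### A.3 Passage to Point Samples

The next lemma uses local polynomial reproduction, as in the approximation scheme of DeVore and Ron (2010).

**Lemma 12** *Let $\mathcal B\subset\mathcal S_0$ be bounded and let $\varepsilon>0$. There are $R_0$, $C'$, and finitely many disjoint balls $B(\zeta_i,h)$ with the following property. For every $\tau\le1$, all nodes in $\Omega$ with $R_0$-separated centers, and all points $x_{j,i}\in B(z_j+\zeta_i,h)$, there is a linear map $(p_j)_j\mapsto P=\sum_{j,i}c_{j,i}\delta_{x_{j,i}}$ on $\mathcal S_0^K$ such that*

$$
\Big\|\mathrm TP-\sum_j\mathrm T\big(p_j(\cdot-z_j)\big)\Big\|_*\le\varepsilon,\qquad|c_{j,i}|\le C',
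$$

*whenever all the $p_j$ belong to $\mathcal B$.*

**Proof** *Truncation.* Let $\Lambda$ be the $(q/2)$th power of the Laplacian. Each $p\in\mathcal B$ equals $\Lambda u$ for a unique $u\in\mathcal S_0$, and these $u$ form a bounded family. Fix a smooth cutoff $\Xi$ that is supported in $(-1,1)^d$ and equals one near the origin. Set

$$
\tilde p=\Lambda\big(\Xi(\cdot/r)u\big),\qquad u_r=\big(1-\Xi(\cdot/r)\big)u.
$$

Then

$$
\mathrm T(p-\tilde p)=(\Lambda k_\theta^\flat)*u_r+k_\theta^\sharp*(\Lambda u_r).
$$

As $r\to\infty$, the function $u_r$ tends to zero in the Schwartz topology, uniformly on $\mathcal B$. By (18), the derivatives of $\mathrm T(p-\tilde p)$ up to order two are bounded by $o(1)(1+|z|)^{-d-1}$. Summing over any $1$-separated set of centers gives a $C^2$ norm that is $o(1)$, uniformly in $K$. We fix an integer $r$ for which this error has norm $\|\cdot\|_*$ at most $\varepsilon/2$, and we take $R_0=4r\sqrt d$.

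*Quadrature.* Tile each cube $z_j+[-r,r]^d$ by cubes $I$ of side $\ell=2^{-l_0}$, where $l_0\in\mathbb N$. Then $z_j$ is a vertex of the tiling, and all the cubes have disjoint interiors.

The grid $\{\frac1{q+1},\dots,\frac q{q+1}\}^d$ in the unit cube is unisolvent for the polynomials of degree less than $q$ in each variable. It remains so, with uniformly bounded Lagrange polynomials, if each point moves by at most a small constant $h_0<\frac1{4(q+1)}$. We let the points $z_j+\zeta_i$ be the scaled copies of this grid in the cubes $I$, and we set $h=h_0\ell$. The samples $x_{j,i}$ are then $c_2\ell$-separated and lie at distance at least $2c_2\ell$ from every center, for some $c_2>0$.

To each sample in a cube $I\subset z_j+[-r,r]^d$, assign the integral over $I$ of $\tilde p_j(\cdot-z_j)$ times its Lagrange polynomial. This defines $P$ linearly, with $|c_{j,i}|\le C\ell^d$. The error $e=P-\sum_j\tilde p_j(\cdot-z_j)$ is a sum of measures $e_I$. Each $e_I$ is supported in $I$, has norm at most $C\ell^d$, and annihilates the polynomials of degree less than $q$.

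We estimate $\mathrm Te$ one frequency band at a time. Let $|\nu|\le2$. For $l\le l_0$, Taylor's formula on each cube and (17) give

$$
\begin{aligned}
|\partial_z^\nu\partial_\theta(k_{\theta,l}*e)(z)|
&\le C\ell^{d+q}\,2^{l(d-s+|\nu|+q)}\max(1,2^{-2\beta l})\sum_I\big(1+2^l\operatorname{dist}(z,I)\big)^{-d-1}\\
&\le C\ell^q\,2^{l(q-s+|\nu|)}\max(1,2^{-2\beta l}).
\end{aligned}
$$

Since $q>s+2\beta$, the sum over $l\le l_0$ is at most $C\ell^{s-|\nu|}$.

For $l>l_0$, the absolutely continuous part of $e$ has a bounded density and contributes at most $C2^{l(|\nu|-s)}$. The discrete part contributes at most

$$
C\ell^d\,2^{l(d-s+|\nu|)}\sum_{j,i}\big(1+2^l|z-x_{j,i}|\big)^{-d-1}.
$$

The last sum is bounded for every $z$. It is at most $C(2^l\ell)^{-d-1}$ if $z$ is within $c_2\ell$ of a center. Summing over $l$ and using $s>\max(d,2)$, we find that

$$
|\mathrm Te|\le C\ell^s\ \text{ everywhere},\qquad|\partial_z^\nu\partial_\theta\mathrm Te|\le C\ell^{s-|\nu|}\ \text{ if }|z-z_j|\le c_2\ell.
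$$

For $|v-v_j|\le c_2\ell$, the first-order Taylor remainder of $\mathrm Te$ at $v_j$ is therefore at most $C\ell^{s-2}|v-v_j|^2$. For $|v-v_j|>c_2\ell$, it is at most $C\ell^s+C\ell^{s-1}|v-v_j|$, which obeys the same bound. Hence, $\|\mathrm Te\|_*\le C\ell^{s-2}$, with $C$ independent of $\ell$. This is at most $\varepsilon/2$ for $l_0$ large. ∎

### A.4 Assembly of the Certificate

Let $\mathcal B$ consist of the functions $\pm p_{Q_0}$ of Lemma 10 and the bounded family of Lemma 11. For $p_1,\dots,p_K\in\mathcal B$, define the patched function

$$
\bar U(Q,t,z)=\mathrm Tp_j(Q,\,t-t_j,\,z-z_j),
$$

where $z_j$ is the center nearest to $z$, with ties broken by index. For $R\ge3$, we have that $\|\bar U\|_*\le C_0$, where $C_0$ is determined by $\mathcal B$.

We compare $\bar U$ with $\sum_j\mathrm T(p_j(\cdot-z_j))$. Replacing $t$ by $t-t_j$ in the $j$th term, for all $j$, changes the sum by at most $C\tau$ in $C^2$. Where $z_j$ is the nearest center, we have that $|z-z_i|\ge|z_i-z_j|/2$ for $i\ne j$. There, the other terms and their derivatives up to order two add up to at most

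$$
C\sum_{i\ne j}|z_i-z_j|^{-d-1}\le CR^{-d-1}.
$$

The measure $P$ of Lemma 12 thus satisfies

$$
\|\mathrm TP-\bar U\|_*\le\varepsilon+C\tau+CR^{-d-1}\le\varepsilon'.\tag{21}
$$

Here, we fix $\varepsilon'=\min\big(\frac12,\frac c{2(2C_0+3)}\big)$, with $c$ from Lemma 10. To obtain the last inequality in (21), we first take $\varepsilon=\varepsilon'/3$ and $\tau\le\tau_0$ small. We then take $R\ge R_0$ large, and also large enough that the balls of Lemma 12 lie in the interior of $B(0,R/2)$.

*Proof of (i).* Given $\mathbf b$, let $p_j$ be the image of $b_j$ under the right inverse of Lemma 11 at $Q_j$. Then $\mathcal J\bar U=\mathbf b$, and $P=P(\mathbf b)$ depends linearly on $\mathbf b$. By (21) and homogeneity,

$$
|\mathcal J\mathrm TP(\mathbf b)-\mathbf b|_\infty\le\tfrac12|\mathbf b|_\infty.
$$

The map $\mathbf b\mapsto\mathcal J\mathrm TP(\mathbf b)$ is therefore invertible, and its inverse has norm at most $2$. This proves (i), with $\|\mathrm TP\|_*\le2(C_0+1)|\mathbf b|_\infty$.

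*Proof of (ii).* Take $p_j=\varsigma_jp_{Q_j}$. Since $|t-t_j|\le\tau_0$ on $\Omega$, Lemma 10 gives $\bar U(v_j)=\varsigma_j$ and $|\bar U|\le1-cD^2$ there. By (i), there is a measure $P'$ on the same samples with $\mathcal J\mathrm TP'=\mathcal J(\mathrm TP-\bar U)$. The function $\eta=\mathrm T(P-P')$ then satisfies

$$
\mathcal J(\eta-\bar U)=0,\qquad\|\eta-\bar U\|_*\le(2C_0+3)\varepsilon'\le c/2.
$$

By (8), we conclude that $\eta(v_j)=\varsigma_j$ and $|\eta|\le1-\frac c2D^2$. The coefficients of $P-P'$ are bounded by Lemma 12 and (i). ∎

## Appendix B. Proof of the Noise Bounds (13)

The projection $\Pi$ has rank at most $C\Delta^{-d}$. The first bound thus holds with probability at least $1-\delta/2$, by the tail bound for chi-square variables.

For the second, let $e_I$ be the restriction of the measure $\mathbf e$ to the unit cube $I$. It annihilates the polynomials of degree less than $q$. Define

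$$
Z_I=\int_{\mathbb R^d}|\hat e_I(\omega)|\,(1+|\omega|)^{2-s}\,\mathrm d\omega.
$$

The real and imaginary parts of $\hat e_I(\omega)$ are centered Gaussian variables of variance at most $C\sigma^2m_0$. The weight is integrable because $s>d+2$. Jensen's inequality therefore gives $\mathbb E\exp(Z_I^2/(C\sigma^2m_0))\le2$ for $C$ large. By a union bound over the occupied cubes,

$$
\max_IZ_I\le C\sigma\sqrt{m_0\mathcal L}
$$

with probability at least $1-\delta/2$.

Let $3I$ be the concentric cube of side $3$. Every function $G$ that is smooth on $3I$ satisfies

$$
\Big|\int G\,\mathrm de_I\Big|\le CZ_I\max_{|\nu|=q}\sup_{3I}|\partial^\nu G|.\tag{22}
$$

To see this, subtract from $G$ its Taylor polynomial of degree $q-1$ at the center of $I$. Then multiply by a smooth cutoff that equals one on $I$ and is supported in $3I$. The integral is unchanged. The Fourier transform of the new function is bounded by $C(1+|\omega|)^{-q}$ times the maximum in (22). Since $q\ge s-2$, Parseval's formula gives (22).

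Now let $\partial$ be any derivative in $(\theta,z)$ of order at most two. We apply (22) and (18) to $G=\partial k_\theta^\flat(\cdot-z)$ for all $z$, and to $G=\partial k^\sharp_\theta(\cdot-z)$ when $\operatorname{dist}(z,3I)\ge1$. For the remaining $z$, we use Parseval's formula directly. Indeed, by (16), the Fourier transform of $\partial k^\sharp_\theta(\cdot-z)$ is bounded by $C(1+|\omega|)^{2-s}$. Altogether,

$$
|\partial\,\mathrm Te_I(\theta,z)|\le CZ_I\big(1+\operatorname{dist}(z,I)\big)^{-d-1}.
$$

Summing over the cubes gives $\|\mathrm T\mathbf e\|_{C^2}\le C\max_IZ_I$, which completes the proof. ∎
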